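\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\title{A One-Comparison Proof of Validation Performance Bounds
from Suboptimal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki, Ogawa, Shinmura and Takeuchi showed that any suboptimal model for an
$L_2$ regularized convex learning problem determines an explicit ball that
contains the optimal model. The known proofs first derive an optimality condition
at the unknown optimum. In this paper, we prove the theorem in full generality
without that step. On each ray from the suboptimal model, the objective is a
parabola plus a nondecreasing function, and the parabola increases once the ray
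has left the ball. One comparison of objective values therefore rules out each
point outside the ball. No limit, multiplier, duality or subdifferential calculus
is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In model selection, most of the trained models are discarded as soon as their
validation errors are known. Suzuki et al.~\cite{Suzuki14} showed that these
errors can be bounded before training. Their main theorem uses one
\emph{suboptimal model}, together with a subgradient of the loss at that model,
to confine the optimal model to a ball. Bounds of this type were later applied to
cross-validation~\cite{Shibagaki15} and sensitivity
analysis~\cite{Okumura15,Sivan20}.

In this paper, we give a simpler proof of that theorem. Instead of asking what
condition the optimal model satisfies, we take any model outside the ball and
exhibit a better one. The better model is found by moving straight toward the
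suboptimal model and stopping at the ball.

The original proof introduces a slack variable and invokes a variational
inequality. In finite dimension, the theorem also follows from duality-based
frameworks for \emph{safe screening}~\cite{Yamada21,Tran23}. The shortest proof
that we know of is the classical argument for firm nonexpansiveness of proximal
maps~\cite{Moreau65,Bauschke17}, which combines the first-order optimality
condition with monotonicity of subgradients. That optimality condition is,
however, equivalent to the theorem (Proposition~\ref{prop:equiv}), so its proof
has to be counted as part of the argument.

The ingredients of our proof have precedents in studies of the \emph{proximal
point method}. Daniilidis et al.~\cite{Daniilidis12} use the fact that a proximal
step is a projection onto a sublevel set. The closest work is by Khatibzadeh and
Mohebbi~\cite[Lemma~3.9]{Khatibzadeh16}, who compare a proximal point of a
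quasiconvex function with the points between it and a minimizer of that function.
Khanh and Lara~\cite{Khanh25} treat star quasiconvex functions. Subtracting a
linear function to turn a given point into a minimizer is a standard device.
Finally, the principle that adding a nondecreasing function cannot move a
minimizer to the right is the simplest case of monotone comparative
statics~\cite{Topkis78}.

Our contribution is to combine these ideas into a proof that consists of two
expansions of a square and one comparison. We also prove the model selection
bounds of \cite{Suzuki14} by one comparison, without the original distinction
between differentiable and non-differentiable losses.

\section{Problem Setup and Basic Idea}
\label{sec:setup}

\paragraph{Notations}
The feature space $\cF$ is a real inner product space of finite or infinite
dimension, with inner product $u^\top v$ and norm $\|\cdot\|$. We write
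$[n]:=\{1,\ldots,n\}$, and $c_+:=\max\{c,0\}$ for $c\in\RR$.

\paragraph{Problem setup}
We are given feature vectors $\phi_i\in\cF$ and labels $y_i$ for $i\in[n]$, and a
real-valued loss $\ell$ that is convex in its second argument. Put
$\ell_i(w):=\ell(y_i,\phi_i^\top w)$. For $C>0$, let $w^*_C$ be the minimizer
over $\cF$ of
\begin{align}
 \label{eq:problem}
 J_C(w):=\frac12\|w\|^2+C\,L(w),
 \qquad L(w):=\sum_{i\in[n]}\ell_i(w).
\end{align}
For $\tilde w\in\cF$, let $\nabla\ell_i(\tilde w)$ be any subgradient of $\ell_i$
at $\tilde w$; this is the gradient if $\ell_i$ is differentiable there. Put
$g:=\sum_{i\in[n]}\nabla\ell_i(\tilde w)$. Summing the inequalities that define
these subgradients gives
\begin{align}
 \label{eq:subgrad}
 L(w)\ge L(\tilde w)+g^\top(w-\tilde w)\qquad\text{for all }w\in\cF.
\end{align}

\paragraph{Basic idea}
Transfer the linear function $Cg^\top w$ from the loss to the regularizer. Up to
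an additive constant, the objective becomes
\begin{align*}
 \frac12\|w+Cg\|^2+C\bigl(L(w)-g^\top w\bigr).
\end{align*}
The second term is convex and is smallest at $\tilde w$, so it never decreases
along a ray from $\tilde w$. The first term strictly increases after the ray has
passed its point nearest to $-Cg$. By Thales' theorem, that is the point where
the ray leaves the ball with diameter $[\tilde w,-Cg]$. The minimizer must
therefore lie in this ball.

\section{Bounds by a Single Comparison}
\label{sec:bounds}
Theorem~\ref{theo:main} below is the main theorem of \cite{Suzuki14}, and
Theorem~\ref{theo:selection} is its model selection version. The numbering is the
same as in that paper.

\begin{theo}[Suzuki et al.]
 \label{theo:main}
 For any $\tilde w\in\cF$ and any choice of the subgradients in $g$, put
 \begin{align}
  \label{eq:mr}
  m:=\frac12(\tilde w-Cg),\qquad r:=\frac12\|\tilde w+Cg\|.
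 \end{align}
 Then $w^*_C\in\cS:=\{w \mid \|w-m\|\le r\}$. Consequently, every
 $\theta\in\cF$ satisfies
 \begin{align}
  \label{eq:bounds}
  \theta^\top m-\|\theta\|r\;\le\;\theta^\top w^*_C\;\le\;
  \theta^\top m+\|\theta\|r.
 \end{align}
\end{theo}
The complete proof is in Appendix~\ref{app:proofs}. If $\theta$ is the feature
vector of a validation instance and the two bounds have the same sign, the
predicted label is known without training.

In model selection, the available model is the optimal solution for another
regularization parameter. The ball can then be written without any subgradient.

\begin{theo}[Suzuki et al.]
 \label{theo:selection}
 For any $C,\tilde C>0$, the conclusions of Theorem~\ref{theo:main} hold with
 \begin{align}
  \label{eq:mr2}
  m:=\frac{C+\tilde C}{2\tilde C}\,w^*_{\tilde C},\qquad
  r:=\frac{|C-\tilde C|}{2\tilde C}\,\|w^*_{\tilde C}\|.
 \end{align}
\end{theo}
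This is also proved in Appendix~\ref{app:proofs}. The four formulas displayed in
\cite[Theorem~2]{Suzuki14} are the bounds \eqref{eq:bounds} written separately
for $C>\tilde C$ and $C<\tilde C$.

\section{Comparison with Existing Proofs}
\label{sec:comparison}

\paragraph{The shortest existing proof}
The monotonicity argument starts from the optimality condition
\begin{align}
 \label{eq:opt}
 -w^*_C/C\ \text{ is a subgradient of $L$ at }w^*_C.
\end{align}
Evaluating this subgradient inequality at $\tilde w$ gives
\begin{align}
 \label{eq:growth}
 J_C(\tilde w)\ge J_C(w^*_C)+\frac12\|\tilde w-w^*_C\|^2.
\end{align}
Together with \eqref{eq:subgrad} at $w=w^*_C$, it yields
$(w^*_C-\tilde w)^\top(w^*_C+Cg)\le0$, and completing the square gives the ball.

If \eqref{eq:opt} is taken for granted, this argument is at least as short as
ours. The work is then inside \eqref{eq:opt}, because a vector satisfies that
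condition exactly when it belongs to all the balls of Theorem~\ref{theo:main}
(Proposition~\ref{prop:equiv}). The plain inequality
$J_C(\tilde w)\ge J_C(w^*_C)$ cannot replace \eqref{eq:growth}, since with
\eqref{eq:subgrad} it gives only $\|w^*_C+Cg\|\le2r$. The missing quadratic term
is usually obtained from the subdifferential sum rule. Alternatively, one
compares $w^*_C$ with $w^*_C+t(\tilde w-w^*_C)$, bounds the change in the loss by
a multiple of $t$, divides by $t$, and lets $t\to0$.

\paragraph{What is removed}
Table~\ref{tab:comparison} shows what each proof uses about the optimal solution.
In our proof, the stage that establishes \eqref{eq:opt} or \eqref{eq:growth}
disappears and no lemma replaces it. Convexity enters once, through the fact that
a convex function on a segment is at most its larger endpoint value.

\begin{table}[h]
 \centering
 \caption{What each proof uses about the optimal solution.}
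 \label{tab:comparison}
 \smallskip
 {\small
 \begin{tabular}{l|l|l}
  Proof & Fact used & Obtained from\\ \hline
  Original \cite{Suzuki14} & inequality \eqref{eq:growth}
   & slack variable, variational inequality\\
  Safe screening \cite{Yamada21,Tran23} & primal--dual optimality
   & Fenchel--Rockafellar duality\\
  Monotonicity \cite{Moreau65,Bauschke17} & condition \eqref{eq:opt}
   & sum rule, or a limit of quotients\\
  This paper & one explicit point is no better & definition of a minimizer
 \end{tabular}}
\end{table}

Our argument does not derive \eqref{eq:growth} implicitly either.
Appendix~\ref{app:additional} gives a non-convex problem to which it applies
unchanged, although \eqref{eq:opt} and \eqref{eq:growth} are both false there.

\section{Conclusions}
We proved the bounds of Suzuki et al.\ by showing that any model outside their
ball is strictly improved by pulling it back to the ball, toward the suboptimal
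model. The proof covers non-differentiable losses, arbitrary subgradients and
infinite-dimensional feature spaces at once. It also isolates the property behind
the bounds: the loss minus its linearization does not decrease along rays from
the suboptimal model.

\begin{thebibliography}{99}

\bibitem{Bauschke17}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, 2nd edition, 2017.

\bibitem{Daniilidis12}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant.
Rectifiability of self-contracted curves in the Euclidean space and applications.
arXiv:1211.3227, 2012.

\bibitem{Jost95}
J.~Jost.
Convex functionals and generalized harmonic maps into spaces of non positive
curvature. \emph{Comment. Math. Helv.}, 70:659--673, 1995.

\bibitem{Khanh25}
P.~Q. Khanh and F.~Lara.
Star quasiconvexity: a unified approach for linear convergence of first-order
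methods beyond convexity. arXiv:2510.24981, 2025.

\bibitem{Khatibzadeh16}
H.~Khatibzadeh and V.~Mohebbi.
On the iterations of a sequence of strongly quasi-nonexpansive mappings with
applications. arXiv:1611.02979, 2016.

\bibitem{Mayer98}
U.~F. Mayer.
Gradient flows on nonpositively curved metric spaces and harmonic maps.
\emph{Comm. Anal. Geom.}, 6:199--253, 1998.

\bibitem{Minty62}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{Moreau65}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{Okumura15}
S.~Okumura, Y.~Suzuki, and I.~Takeuchi.
Quick sensitivity analysis for incremental data modification and its application
to leave-one-out CV in linear classification problems. arXiv:1504.02870, 2015.

\bibitem{Shibagaki15}
A.~Shibagaki, Y.~Suzuki, M.~Karasuyama, and I.~Takeuchi.
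Regularization path of cross-validation error lower bounds.
arXiv:1502.02344, 2015.

\bibitem{Sivan20}
H.~Sivan, M.~Gabel, and A.~Schuster.
Incremental sensitivity analysis for kernelized models.
In \emph{ECML PKDD}, 2020.

\bibitem{Suzuki14}
Y.~Suzuki, K.~Ogawa, Y.~Shinmura, and I.~Takeuchi.
An algorithmic framework for computing validation performance bounds by using
suboptimal models. arXiv:1402.2148, 2014.

\bibitem{Topkis78}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Oper. Res.}, 26:305--321, 1978.

\bibitem{Tran23}
T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet.
One to beat them all: ``RYU'' -- a unifying framework for the construction of
safe balls. arXiv:2312.00640, 2023.

\bibitem{Yamada21}
H.~Yamada and M.~Yamada.
Dynamic Sasvi: strong safe screening for norm-regularized least squares.
arXiv:2102.04108, 2021.

\end{thebibliography}

\appendix
\section{Proofs}
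\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take any point outside $\cS$. Since $\tilde w\in\cS$, we can write it as
$\tilde w+\sigma e$ with $\|e\|=1$ and $\sigma>0$. Put
\begin{align*}
 c:=-e^\top(\tilde w+Cg),\qquad h(s):=L(\tilde w+se)-s\,g^\top e.
\end{align*}
Expanding the squares, with $\tilde w-m=\frac12(\tilde w+Cg)$, gives for all
$s\in\RR$
\begin{align}
 \label{eq:ball.ray}
 \|\tilde w+se-m\|^2&=r^2+s(s-c),\\
 \label{eq:obj.ray}
 J_C(\tilde w+se)&=\tfrac12(s-c)^2+C\,h(s)+\tfrac12(\|\tilde w\|^2-c^2).
\end{align}
By \eqref{eq:ball.ray}, we have $\sigma>c_+$. Now lower $s$ from $\sigma$ to
$c_+$ in \eqref{eq:obj.ray}. The first term strictly decreases, because
$c\le c_+<\sigma$. The second term does not increase, because convexity of $h$
and \eqref{eq:subgrad} give
\begin{align}
 \label{eq:order}
 h(c_+)\le\max\{h(0),h(\sigma)\}=h(\sigma).
\end{align}
Hence the chosen point is not a minimizer, and so $w^*_C\in\cS$. The
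Cauchy--Schwarz inequality then gives $|\theta^\top(w^*_C-m)|\le\|\theta\|r$,
which is \eqref{eq:bounds}.
\end{proof}

For $\theta\ne0$, the two bounds are attained at $m\mp r\theta/\|\theta\|$. They
are therefore the minimum and the maximum of $\theta^\top w$ over $\cS$, as in
\cite{Suzuki14}.

Deducing Theorem~\ref{theo:selection} from Theorem~\ref{theo:main} in the usual
way requires \eqref{eq:opt} at $\tilde C$. We avoid this by moving the two
solutions toward each other, a device known from the study of resolvents in
metric spaces~\cite{Jost95,Mayer98}.

\begin{proof}[Proof of Theorem~\ref{theo:selection}]
Put $\tilde w:=w^*_{\tilde C}$ and $\kappa:=C/\tilde C$. Then
$\tilde w-m=\frac12(1-\kappa)\tilde w$ has norm $r$. Suppose that
$w^*_C\notin\cS$, and write $w^*_C=\tilde w+\sigma e$ with $\|e\|=1$ and
$\sigma>0$. The identity \eqref{eq:ball.ray} holds with
$c:=(\kappa-1)e^\top\tilde w$, so $\sigma>c_+$. Define
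\begin{align*}
 \tau:=\frac{\sigma-c_+}{1+\kappa}\in(0,\sigma),\qquad
 u:=\tilde w+\tau e,\qquad v:=w^*_C-\tau e.
\end{align*}
The points $u$ and $v$ are convex combinations of $\tilde w$ and $w^*_C$ with the
weights interchanged. Hence $L(u)+L(v)\le L(\tilde w)+L(w^*_C)$. Using the
minimality of both solutions and $\kappa\tilde C=C$, we obtain
\begin{align*}
 0&\le J_C(v)-J_C(w^*_C)
   +\kappa\bigl(J_{\tilde C}(u)-J_{\tilde C}(\tilde w)\bigr)\\
  &\le\frac12\bigl(\|v\|^2-\|w^*_C\|^2\bigr)
   +\frac\kappa2\bigl(\|u\|^2-\|\tilde w\|^2\bigr)\\
  &=\frac{1+\kappa}{2}\tau^2-\tau(\sigma-c)
  \;\le\;-\frac{1+\kappa}{2}\tau^2,
\end{align*}
where the last step uses $\sigma-c\ge\sigma-c_+=(1+\kappa)\tau$. This contradicts
$\tau>0$. Thus $w^*_C\in\cS$, and \eqref{eq:bounds} follows as before.
\end{proof}

\section{Additional Theoretical Results}
\label{app:additional}
The results here support the comparison in \S\ref{sec:comparison}. They are not
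used in Appendix~\ref{app:proofs}.

\paragraph{The optimality condition is equivalent to the theorem}
The following is an instance of Minty's argument~\cite{Minty62}.

\begin{prop}
 \label{prop:equiv}
 A vector $w\in\cF$ belongs to the ball defined by \eqref{eq:mr} for every
 $\tilde w$ and every choice of subgradients if and only if $-w/C$ is a
 subgradient of $L$ at $w$.
\end{prop}
\begin{proof}
Note that $\|w-m\|^2-r^2=(w-\tilde w)^\top(w+Cg)$. If $-w/C$ is a subgradient at
$w$, then $L(\tilde w)\ge L(w)+w^\top(w-\tilde w)/C$. Adding \eqref{eq:subgrad}
gives $(w-\tilde w)^\top(w+Cg)\le0$.

Conversely, suppose that $w$ is in all the balls. A real-valued convex function
on $\RR$ is continuous and has a subgradient everywhere, so each $\ell_i$ has
these properties on $\cF$. Fix $z\in\cF$ and take $\tilde w:=w+t(z-w)$ with
$t\in(0,1)$. Membership in a corresponding ball means $(z-w)^\top(w+Cg)\ge0$.
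By \eqref{eq:subgrad},
\begin{align*}
 L(z)\ge L(\tilde w)+(1-t)\,g^\top(z-w)
 \ge L(\tilde w)-\frac{1-t}{C}\,w^\top(z-w).
\end{align*}
Letting $t\to0$ shows that $-w/C$ is a subgradient at $w$.
\end{proof}

\paragraph{Constraints and non-convex losses}
The proof of Theorem~\ref{theo:main} uses the assumptions on the loss only in
\eqref{eq:order}. It therefore also works under the following weaker hypothesis,
which says that $L(w)-g^\top w$ is star quasiconvex at $\tilde w$
(cf.~\cite{Khanh25}).

\begin{coro}
 \label{coro:star}
 Let $L:\cF\to\RR\cup\{+\infty\}$ be finite at $\tilde w$, and let $g\in\cF$.
 Suppose that $s\mapsto L(\tilde w+se)-s\,g^\top e$ is nondecreasing on
 $[0,\infty)$ for every unit vector $e$. Then every minimizer of $J_C$ lies in
 the ball defined by \eqref{eq:mr}.
\end{coro}
\begin{proof}
A minimizer $\tilde w+\sigma e$ outside the ball would have a finite objective
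value, so $h(c_+)\le h(\sigma)<\infty$. Then \eqref{eq:obj.ray} would give
$J_C(\tilde w+c_+e)<J_C(\tilde w+\sigma e)$, a contradiction.
\end{proof}

Setting $L:=+\infty$ outside a convex set that contains $\tilde w$ gives the
constrained version of Theorem~\ref{theo:main} mentioned in
\cite[Appendix~B]{Suzuki14}.\footnote{Feasibility of $\tilde w$ is needed, and
should be added to the Lasso statement in that appendix. In its notation,
$\tilde\alpha=y/\lambda$ gives a ball of radius zero at $y/\lambda$, a point that
is infeasible when $\lambda<\|X^\top y\|_\infty$.}

For a non-convex example, take $\cF=\RR$, $C=1$, $\tilde w=0$, $g=-3$ and
$L(w)=-3w+\min\{w^2,1\}$. Corollary~\ref{coro:star} applies and gives
$\cS=[0,3]$. Here
\begin{align*}
 J_1(w)=\tfrac12(w-3)^2+\min\{w^2,1\}-\tfrac92.
\end{align*}
The first two terms sum to at least $2$ when $|w|\le1$. Otherwise they sum to at
least $1$, with equality only at $w=3$. Hence $w^*_1=3$ and
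\begin{align*}
 J_1(\tilde w)-J_1(w^*_1)=\tfrac72<\tfrac92=\tfrac12|\tilde w-w^*_1|^2.
\end{align*}
Thus \eqref{eq:growth} fails, and with it \eqref{eq:opt}, while the comparison
along rays still locates the minimizer in the ball.

\end{document}
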